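# Averaging $k^*$-Nearest Neighbors: From Local Back to Global

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k^*$-nearest neighbors rule of Anava and Levy gives each decision point the weights with the best error guarantee. Predictions are often averaged afterwards, over populations that were unknown at fitting time. We ask how close one predictor can come to being optimal for all of these averages. On every dataset, the best competitive ratio is given by an explicit formula in the $k^*$-NN guarantees, up to a factor of the order of the doubling dimension. A greedy rule attains the upper bound, and the lower bound holds for all predictors, linear or not. Over datasets of size $n$, the worst ratio is $\Theta(n^{1/4})$ in general metric spaces, $\Theta(n^{d/(4d+4)})$ for every norm on $\mathbb R^d$ with $d\ge2$, and $\Theta(n^{1/6})$ on the line. Fitting $q$ weighted-average predictors lowers the general exponent to exactly $1/(4q)$.

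## 1 Introduction

Weighted nearest neighbor rules predict by averaging nearby labels, and their accuracy depends on the choice of weights. Anava and Levy (2016) make this choice separately at each decision point $x$, by minimizing a bias term plus a noise term. Their $k^*$-NN rule applies to an arbitrary finite dataset and comes with an error guarantee $\lambda(x)$.

A fitted predictor, however, serves many users. One wants the risk of a single patient, another the mean risk in a clinic, and a third the mean risk in a country. Each averages the same predictions over a different population. Does a predictor that is optimal at every point also serve these users well? If not, which predictor does?

Consider $n$ data points at mutual distance $n^{-1/4}$, with a 1-Lipschitz target and noise of size one. At a single point, the mean of all labels has error about $n^{-1/4}$, while the point's own label has error one. For a group of $n/2$ points, the group's own labels give error about $n^{-1/2}$, while the mean of all labels can have bias about $n^{-1/4}$. Each predictor loses a factor $n^{1/4}$ on one of the two tasks.

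We show that this loss is unavoidable, and that no dataset is worse by more than a constant factor. More generally, we characterize the loss on each dataset. Give every data point $x_i$ the mass $\lambda(x_i)^2$, and let $r_a(x)$ be the radius needed to collect mass $a^{-2}$ around $x$. The loss is essentially the smallest $a\ge 1$ for which
$$\sum_{i=1}^n r_a(x_i)^2\le a^2 .$$
It is attained by a rule that adds neighbors until this mass is collected. Retuning $k^*$-NN is not enough: on a dataset on the line, the new rule has a constant ratio, while every tuning of $k^*$-NN loses a factor of order $n^{1/4}$.

Section 2 defines the problem. Section 3 gives the characterization and the algorithm. Section 4 finds the worst-case exponents, and Section 5 lists what remains open.

### 1.1 Related Work

Estimating one given average is well understood. Donoho (1994) showed that linear estimators are nearly minimax for a linear functional over a convex class. Armstrong and Kolesár (2021) and Kallus (2020) compute optimal weights for average treatment effects under Lipschitz assumptions. Such weights depend on the target, and they are our benchmark. Averages of nearest neighbor predictions over a fixed population are studied as matching estimators (Abadie and Imbens, 2006; Holzmann and Meister, 2024).

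When the function class is a ball in a Hilbert space, one regularized least squares fit is linear minimax for all linear functionals at once (Speckman, 1979; Li, 1982). Our results show that this fails polynomially for Lipschitz classes.

The closest work concerns plug-in estimation. Undersmoothing is known to help with averages (Goldstein and Messer, 1992). Bickel and Ritov (2003) proved that an estimator with the optimal nonparametric rate cannot also estimate very large families of functionals efficiently. Low (1995) and Derumigny and Schmidt-Hieber (2023) proved bias-variance tradeoffs for arbitrary estimators. The latter include a tradeoff for integrated bias in the white noise model, which is analogous to our lower bound on a regular grid. To our knowledge, the best ratio over all populations has not been determined before, even for a grid. We treat arbitrary designs and give a matching predictor.

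Kim et al. (2022) also seek one predictor for the means of many populations, with propensity scoring over a prescribed class as the benchmark. Regression under covariate shift (e.g., Zamolodtchikov, 2026) bounds the average of the squared errors. We bound the error of the average, in which noise cancels and bias need not.

Our competitive ratio is modeled on oblivious routing (Räcke, 2002). The lower bound combines three standard tools: the hypercube of Assouad (1983), a Cramér–Rao inequality, and region growing (Awerbuch, 1985; see Gupta et al., 2003, for decompositions of doubling metrics).

## 2 Problem Definition

Let $x_1,\dots,x_n$ be fixed points in a metric space $(\mathcal X,\rho)$. Repetitions are allowed, and points are counted with multiplicity. The labels are $y_i=f(x_i)+\epsilon_i$, under two assumptions:

1. **The target is Lipschitz.** The function $f:\mathcal X\to\mathbb R$ is $L$-Lipschitz.
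2. **The noise is bounded.** The $\epsilon_i$ are independent, have mean zero, and satisfy $|\epsilon_i|\le b$.

A *population* is a finitely supported probability measure $\nu$ on $\mathcal X$. We wish to estimate $\nu(f)=\sum_x\nu(x)f(x)$.

For $\alpha$ in the simplex $\Delta_n$, let $W(\alpha,\nu)$ be the earthmover distance between $\sum_i\alpha_i\delta_{x_i}$ and $\nu$. Then
$$\Big|\sum_i\alpha_iy_i-\nu(f)\Big|\le\Big|\sum_i\alpha_i\epsilon_i\Big|+L\,W(\alpha,\nu).$$
So $C\|\alpha\|_2+LW(\alpha,\nu)$ bounds the root mean squared error when $C=b$. By Hoeffding's inequality, it bounds the error with probability $1-\eta$ when $C=b\sqrt{2\log(2/\eta)}$. We rescale the labels and the metric so that $L=C=1$. Unless stated otherwise we use root mean squared error, so $b=1$.

A user who knows $\nu$ can obtain the guarantee
$$\Lambda(\nu)=\min_{\alpha\in\Delta_n}\ \|\alpha\|_2+W(\alpha,\nu).\qquad\mathbf{(P1)}$$

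For $\nu=\delta_x$ this is the $k^*$-NN problem. Write $\lambda(x)=\Lambda(\delta_x)$ and $\lambda_i=\lambda(x_i)$. Anava and Levy (2016, Theorem 3.1 and its proof) show that the optimal weights are proportional to $(\lambda(x)-\rho(x,x_i))_+$, and that
$$\sum_{i=1}^n\big(\lambda(x)-\rho(x,x_i)\big)_+^2=1.\tag{1}$$

The function $\lambda$ is 1-Lipschitz, being a minimum of 1-Lipschitz functions. Let $N(x,r)$ be the number of data points in the closed ball $B(x,r)$. Equation (1) and the use of uniform weights give, respectively,
$$N(x,\lambda(x))\ge\lambda(x)^{-2},\qquad \lambda(x)\le r+N(x,r)^{-1/2}.\tag{2}$$
In particular, $\lambda(x)\ge n^{-1/2}$ and $\lambda_i\le1$.

For a function $g$ on $\mathcal X$, put $\|g\|=(\sum_i g(x_i)^2)^{1/2}$. Call $g$ a *test function* if it is 1-Lipschitz and $\|g\|\le1$. The next lemma is a version of Donoho's duality, and shows that $\Lambda$ is the right benchmark. It is proved in Appendix A.

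**Lemma 2.1.** *$\Lambda(\nu)$ is the supremum of $\nu(g)$ over test functions $g$. Every estimator of $\nu(f)$ has worst-case root mean squared error at least $\Lambda(\nu)/(1+\pi)$.*

A *predictor* is any procedure, possibly nonlinear or randomized, that maps the labeled data to a function $\hat f$ on $\mathcal X$. It does not see $\nu$. Let $\operatorname{err}(\hat f,\nu)$ be the supremum of $(\mathbb E(\nu(\hat f)-\nu(f))^2)^{1/2}$ over admissible targets and noise distributions. The *local ratio* of the predictor is $\sup_x\operatorname{err}(\hat f,\delta_x)/\lambda(x)$. Its *global ratio* is $\sup_\nu\operatorname{err}(\hat f,\nu)/\Lambda(\nu)$. Our problem is to find
$$\kappa^*=\inf_{\hat f}\ \sup_\nu\ \frac{\operatorname{err}(\hat f,\nu)}{\Lambda(\nu)}.\qquad\mathbf{(P2)}$$

## 3 Algorithm and Analysis

A predictor that accepts noise $a\lambda(x)$ at $x$ can use fewer neighbors than $k^*$-NN, and so has less bias. We show that this bias is governed by the radius
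$$r_a(x)=\min\Big\{r\ge0:\sum_{i:\,\rho(x,x_i)\le r}\lambda_i^2\ge a^{-2}\Big\},\qquad a\ge1 .$$
We call $\lambda_i^2$ the *mass* of $x_i$. The total mass is at least one, so $r_a$ is finite. It is 1-Lipschitz because $B(x,r)\subseteq B(x',r+\rho(x,x'))$. Define
$$R(a)=\|r_a\|,\qquad K=\min\{a\ge1:R(a)\le a\}.$$
The minimum exists, since $R$ is a nonincreasing, right-continuous step function that vanishes for $a\ge\sqrt n$.

Let $D$ be the doubling dimension of the dataset: the least positive integer such that every subset splits into at most $2^D$ parts of at most half its diameter. We always have $D=O(\log 2n)$, and $D=O(d)$ in a normed space of dimension $d$.

Our main theorem describes the tradeoff between the two ratios.

**Theorem 3.1.** *The following hold for every dataset in every metric space.*

*(i) For each $a\ge1$, some predictor has local ratio at most $2a+1$ and global ratio at most $2a+3\max\{1,R(a)\}$.*

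*(ii) Every predictor with local ratio at most $a$ has global ratio at least $R(4\pi a)/(1500D)$.*

In (ii), Lemma 2.1 forces $a\ge1/(1+\pi)$, so $4\pi a>2$.

**Corollary 3.2.** $\ K/(1500D)\le\kappa^*\le5K$.

*Proof.* For the upper bound, take $a=K$ in (i). For the lower bound, let a predictor have global ratio $\kappa$. If $4\pi\kappa\ge K$, we are done. Otherwise $R(4\pi\kappa)\ge R(a)>a$ for all $a\in[4\pi\kappa,K)$, so $R(4\pi\kappa)\ge K$. The local ratio is at most $\kappa$, and (ii) applies. ∎

*Proof of Theorem 3.1.* Part (i) is proved in Section 3.1. Part (ii) uses three lemmas, whose proofs are in Appendix B.

**Lemma 3.3.** *If $a\ge2$, then $r_a(x)\le2\lambda(x)$ for all $x$.*

**Lemma 3.4.** *Let $s>0$ and let $G$ be a set of data points. There are disjoint clusters in $G$ that together contain at least half of $G$, have diameters at most $4s$, and are more than $s/(2D)$ apart.*

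**Lemma 3.5.** *Let a predictor have local ratio at most $a$ and global ratio $\kappa$. Let $I_1,\dots,I_m$ be clusters of data points with heights $h_1,\dots,h_m>0$, such that $\rho(I_s,I_t)\ge h_s+h_t$ for $s\ne t$. Suppose that, for every $s$ and every $x_i\in I_s$, at most $(2\pi a\lambda_i)^{-2}$ data points lie at distance less than $h_s$ from $I_s$. Then*
$$\kappa^2\ge\frac18\sum_s|I_s|h_s^2 .$$

Put $A=4\pi a$ and $r_i=r_A(x_i)$. For $j\in\mathbb Z$, let $G_j$ consist of the data points with $2^j\le r_i<2^{j+1}$. Keep either the even or the odd $j$, whichever carry at least half of $\sum_ir_i^2=R(A)^2$. Apply Lemma 3.4 to each kept $G_j$ with $s=2^j/32$, and give its clusters the height $2^j/(128D)$. We check the two hypotheses of Lemma 3.5.

**Separation.** Clusters from the same $G_j$ are more than twice their height apart. Clusters from $G_j$ and $G_{j'}$ with $j'\le j-2$ are more than $2^{j-1}$ apart, because $r_A$ is 1-Lipschitz. This exceeds the sum of their heights.

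**Counting.** Let $x_i$ lie in a cluster from $G_j$. A data point whose distance from the cluster is less than its height has distance from $x_i$ at most
$$\frac{2^j}{8}+\frac{2^j}{128}<\frac{r_i}4\le\frac{\lambda_i}2,$$
where we used Lemma 3.3. By the definition of $r_i$, these points have total mass less than $A^{-2}$. Since $\lambda$ is 1-Lipschitz, each has mass at least $\lambda_i^2/4$. Their number is therefore at most $4/(A\lambda_i)^2=(2\pi a\lambda_i)^{-2}$.

On $G_j$ we have $4^j\ge r_i^2/4$. Lemma 3.5 now gives
$$\kappa^2\ge\frac18\sum_{j\text{ kept}}\frac{|G_j|}{2}\cdot\frac{4^j}{(128D)^2}\ge\frac{R(A)^2}{128^3D^2},$$
and $128^{3/2}<1500$. ∎

### 3.1 Attaining the Bound Efficiently

The algorithm adds neighbors until their mass reaches $a^{-2}$. If this would take it beyond distance $\lambda(x)/3$, there is little bias to save, and it returns the $k^*$-NN prediction.

> **Algorithm 1**
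>
> **Input:** a decision point $x$, a parameter $a\ge1$, the labels, and $\lambda_1,\dots,\lambda_n$.
>
> 1. Run $k^*$-NN at $x$ to obtain $\lambda(x)$. Set $S=\emptyset$ and $M=0$.
> 2. While $M<a^{-2}$ and some $i\notin S$ has $\rho(x,x_i)\le\lambda(x)/3$, add the nearest such $i$ to $S$ and add $\lambda_i^2$ to $M$.
> 3. If $M\ge a^{-2}$, return $\frac1M\sum_{i\in S}\lambda_i^2y_i$. Otherwise return the $k^*$-NN prediction.

**Theorem 3.6.** *Let $\alpha(x)\in\Delta_n$ be the weights of Algorithm 1. For a population $\nu$, put $\bar\alpha=\sum_x\nu(x)\alpha(x)$. Then*
$$\|\bar\alpha\|_2+W(\bar\alpha,\nu)\le2a\,\Lambda(\nu)+\nu\big(\min\{3r_a,\lambda\}\big).\tag{3}$$

This implies Theorem 3.1(i). For $\nu=\delta_x$, the right side is at most $(2a+1)\lambda(x)$. For general $\nu$, apply Lemma 2.1 to the test function $r_a/\max\{1,R(a)\}$. Since (3) bounds the objective of (P1), it also gives the corresponding high-probability guarantee for each fixed $\nu$.

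*Proof of Theorem 3.6.* Let $\mathcal X_1=\{x:r_a(x)\le\lambda(x)/3\}$. This is exactly the set on which the algorithm reaches mass $a^{-2}$. There, every neighbor used is within $r_a(x)$ of $x$. Outside $\mathcal X_1$, the algorithm uses the $k^*$-NN weights, so
$$\|\alpha(x)\|_2+\sum_i\alpha_i(x)\rho(x,x_i)=\lambda(x)<3r_a(x).$$
Put $v=\sum_{x\in\mathcal X_1}\nu(x)\alpha(x)$. The triangle inequality and the coupling $\nu(x)\alpha_i(x)$ give
$$\|\bar\alpha\|_2+W(\bar\alpha,\nu)\le\|v\|_2+\nu\big(\min\{3r_a,\lambda\}\big).$$

It remains to show that $\|v\|_2\le2a\Lambda(\nu)$. The difficulty is that many decision points may share the same neighbors. Equation (1) controls this in any metric space. For a unit vector $u\in\mathbb R^n$, define
$$g(z)=\Big(\sum_iu_i^2\big(\lambda_i-\rho(z,x_i)\big)_+^2\Big)^{1/2}.$$
By the triangle inequality in $\ell_2$, the function $g$ is 1-Lipschitz. By (1), applied at each data point,
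$$\|g\|^2=\sum_iu_i^2\sum_j\big(\lambda_i-\rho(x_j,x_i)\big)_+^2=1 .$$
So $g$ is a test function.

Let $x\in\mathcal X_1$ and $i\in S$. Then $\lambda_i\ge\lambda(x)-\rho(x,x_i)\ge2\rho(x,x_i)$, so $\lambda_i-\rho(x,x_i)\ge\lambda_i/2$. The Cauchy–Schwarz inequality gives
$$\langle u,\alpha(x)\rangle=\frac1M\sum_{i\in S}u_i\lambda_i^2\le\frac1{\sqrt M}\Big(\sum_{i\in S}u_i^2\lambda_i^2\Big)^{1/2}\le2a\,g(x).$$
Since $g\ge0$, we obtain $\langle u,v\rangle\le2a\,\nu(g)\le2a\Lambda(\nu)$. Maximizing over $u$ finishes the proof. ∎

**Running time.** Given the pairwise distances, $n$ runs of $k^*$-NN compute all $\lambda_i$ in time $O(n^2\log n)$. The function $R^2$ has at most $n^2$ jumps, so sorting them finds $K$ within the same bound. At a decision point, $S$ is a subset of the $k^*$ nearest neighbors. A prediction therefore costs the same as a $k^*$-NN prediction, up to a constant factor.

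### 3.2 Special Cases

**Regular grids.** Let the data form a regular grid in $[0,1]^d$, with $d$ fixed. By (1), $\lambda_i\asymp\ell:=n^{-1/(d+2)}$. For $a$ below a small multiple of $1/\ell$, collecting mass $a^{-2}$ takes of order $(a\ell)^{-2}$ points. Hence $r_a(x_i)\asymp\ell a^{-2/d}$ and $R(a)\asymp n^{d/(2d+4)}a^{-2/d}$. For $a$ above a large multiple of $1/\ell$, we have $R(a)=0$.

Thus every predictor with bounded local ratio, including $k^*$-NN, has global ratio $\Omega(n^{d/(2d+4)})$. The best global ratio is
$$\kappa^*\asymp\min\big\{n^{d^2/(2(d+2)^2)},\ n^{1/(d+2)}\big\}.$$
On the unit interval, these two quantities are $n^{1/6}$ and $n^{1/18}$.

**Retuning $k^*$-NN.** Multiplying the parameter $L/C$ by $t>0$ gives weights proportional to $(h-\rho(x,x_i))_+$, where $\sum_i(h-\rho(x,x_i))_+^2=t^{-2}$. This cannot replace Algorithm 1, even if $t$ is chosen with knowledge of $\nu$ and $f$.

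**Proposition 3.7.** *For all large $n$ divisible by four, there is a dataset on the line with $K\le2$, together with a population, a target and a noise distribution, such that Algorithm 1 with $a=K$ has error $O(n^{-1/2})$, while $k^*$-NN has error $\Omega(n^{-1/4})$ for every $t$.*

*Proof.* Let $\tau=n^{-1/4}$ and $P=\{3,6,\dots,3n/4\}$. Place one data point at $0$ and $n/2-1$ data points at $\tau$. For each $p\in P$, place one data point at $p$ and a partner at $p+\tau/2$.

By (2), each point of a pair has mass at least $1/2$. The points at $\tau$ have total mass at least $(n/2-1)/n\ge1/4$. So $r_2$ vanishes at all data points except possibly $0$, where it is at most $\tau$. Hence $K\le2$.

Let $\nu$ put weight $\tau$ on $0$ and spread the rest uniformly over $P$. By convexity and (2),
$$\Lambda(\nu)\le\tau\lambda(0)+|P|^{-1/2}=O(n^{-1/2}).$$
This proves the claim about Algorithm 1. For $k^*$-NN, take $f(z)=(\tau/2-\rho(z,P))_+$ and uniform $\pm1$ noise.

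If $t\ge1/\tau$, the prediction at $0$ is its own label. The average then has standard deviation at least $\tau$.

If $t<1/\tau$, the bandwidth at $p\in P$ satisfies $h>3\tau/4$, since $(3\tau/4)^2+(\tau/4)^2<t^{-2}$. So $p$ has at most three times the weight of its partner. For every other point of $P$, the adjacent data point in the direction of $p$ is a partner with at least as much weight, and these partners are distinct. Therefore $P$ receives total weight at most $4/5$, and the bias at $p$ is at most $-\tau/10$. The bias of the average is at most $\tau^2/2-(1-\tau)\tau/10$, which is below $-\tau/20$ for large $n$. ∎

**Expanders.** The factor $D$ in Corollary 3.2 cannot be replaced by $o(D)$. Let $\mathcal X$ and the dataset be the vertex set of a 3-regular expander with edge length $n^{-1/2}$. Predict the mean of all labels everywhere. The standard deviation is at most $n^{-1/2}\le\Lambda(\nu)$. If $\bar f$ is the mean of $f$, the spectral gap gives $\|f-\bar f\|=O(1)$. By Lemma 2.1 the bias is $O(\Lambda(\nu))$, so $\kappa^*=O(1)$.

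On the other hand, the graph has diameter $O(\log n)$, so $\lambda_i=O(n^{-1/2}\log n)$. A ball with a radius of $\frac12\log_2n$ edges has $O(\sqrt n)$ vertices and mass $O(n^{-1/2}\log^2n)$. For large $n$, this gives $R(a)\ge\frac12\log_2n$ for all $a\le\log_2n$. Hence $K\ge\frac12\log_2n$, while $D=O(\log n)$.

## 4 Worst-Case Results

### 4.1 One Predictor

In the worst case over datasets, the factor $D$ disappears and the bounds match up to absolute constants.

**Theorem 4.1.** *In every metric space, $\kappa^*\le10n^{1/4}$. For every norm on $\mathbb R^d$, the supremum over datasets of size $n$ satisfies*
$$\frac{n^{\gamma_d}}{19}\le\sup\kappa^*\le25\,n^{\gamma_d},\qquad\gamma_d=\max\Big\{\frac16,\ \frac d{4d+4}\Big\}.$$

For $d\ge\log n$ we have $n^{\gamma_d}\ge e^{-1/4}n^{1/4}$, so the first bound is also sharp.

*Proof.* Let $a\ge2$ and write $r_i=r_a(x_i)$.

**General upper bound.** If $\lambda_i\ge1/a$, then $r_i=0$. Otherwise $r_i<2/a$ by Lemma 3.3. Thus $R(a)\le2\sqrt n/a$, and $K\le2n^{1/4}$. Now apply Corollary 3.2.

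**Upper bound in $\mathbb R^d$.** The number $K$ depends only on the pairwise distances, and the line embeds in the plane. So we may assume $d\ge2$.

For $\ell\in\{\frac1{2a},\frac1{4a},\dots\}$, let $H_\ell=\{i:\ell\le\lambda_i<2\ell,\ r_i>0\}$. These sets contain every $i$ with $r_i>0$, and $r_i<4\ell$ on $H_\ell$. Consider the balls $B(x_i,r_i/3)$ for $i\in H_\ell$.

No point lies in more than $(a\ell)^{-2}$ of these balls. Indeed, among the balls containing a given point, take one with the largest $r_i$. All their centers lie within $2r_i/3$ of $x_i$. So their total mass is less than $a^{-2}$, while each has mass at least $\ell^2$.

Next, take a maximal subset of $H_\ell$ with pairwise distances greater than $4\ell$. The balls $B(x_i,\lambda_i)$ around its members are disjoint, and by (2) each contains at least $(2\ell)^{-2}$ data points. The subset therefore has at most $4n\ell^2$ members. Balls of radius $16\ell/3$ around them cover all the balls $B(x_i,r_i/3)$.

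Comparing volumes gives
$$\sum_{i\in H_\ell}r_i^d\le(a\ell)^{-2}\cdot4n\ell^2\cdot(16\ell)^d=\frac{4n}{a^2}(16\ell)^d .$$
By Hölder's inequality,
$$\sum_{i\in H_\ell}r_i^2\le n^{1-2/d}\Big(\frac{4n}{a^2}\Big)^{2/d}(16\ell)^2\le1024\,n\,a^{-4/d}\ell^2 .$$
The values $\ell^2$ sum to $1/(3a^2)$, so $R(a)\le19\sqrt n\,a^{-1-2/d}$. Hence $K\le5n^{d/(4d+4)}$.

**Lower bounds.** Suppose that $m$ data points each have $\lambda_i\le\ell$ and lie at distance at least $\tau$ from all other data points. If a predictor has global ratio at most $1/(2\pi\ell)$, then Lemma 3.5 applies to these singletons with heights $\tau/2$. Consequently
$$\kappa^*\ge\min\Big\{\frac1{2\pi\ell},\ \frac{\tau\sqrt m}6\Big\}.\tag{4}$$
In both constructions below, we use $\lfloor n/k\rfloor$ distant copies of a group of $k$ points, and put any remaining points far away.

For $d\ge2$, let $k=\lceil n^{d/(2d+2)}\rceil$ and $\tau=k^{-1/2-1/d}$. By comparing volumes, a maximal $\tau$-separated subset of a ball of radius $k^{-1/2}$ has at least $k$ points. Take $k$ of them as the group. Then (4) holds with $m\ge n/2$ and, by (2), with $\ell=3k^{-1/2}$.

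For $d=1$, let $k=\lceil n^{1/3}\rceil$ and $\tau=k^{-1/2}$. The group consists of one point and $k-1$ coincident points at distance $\tau$ from it. Then (4) holds with $m\ge n/(2k)$ and $\ell=2k^{-1/2}$.

In both cases, the two terms in (4) are at least $n^{\gamma_d}/(6\pi)$ and $n^{\gamma_d}/(12\sqrt2)$. ∎

### 4.2 Several Predictors

The loss falls quickly if each decision point receives a few predictions. Suppose we fit $q$ predictors $\hat f_1,\dots,\hat f_q$. Each is a *weighted average*: its weights at every decision point lie in $\Delta_n$ and do not depend on the labels. Without looking at the labels, the user splits $\nu=\nu_1+\dots+\nu_q$ into nonnegative parts, and then reports $\sum_p\nu_p(\hat f_p)$. Define the global ratio as before, using the best split for each $\nu$.

**Theorem 4.2.** *For fixed $q$, the best global ratio of $q$ weighted-average predictors is $\Theta(n^{1/(4q)})$ in the worst case over metric spaces and datasets of size $n$. The upper bound is attained by unweighted nearest neighbor rules whose numbers of neighbors depend on the decision point.*

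The proof is in Appendix C.

## 5 Conclusions and Future Directions

Weights that are optimal at each decision point can be polynomially suboptimal once their predictions are averaged. The $k^*$-NN guarantees still contain what is needed to do better. Their squares tell us when to stop adding neighbors, and they determine the unavoidable loss up to a factor $O(D)$.

Three questions remain open. First, on expanders $K$ overestimates $\kappa^*$ by a logarithmic factor, and we do not know a formula that is accurate up to an absolute constant on every dataset. Second, our lower bounds for arbitrary predictors use real-valued labels and mean squared error; we have not proved them for binary labels. Third, users also compare populations, which leads to the version of (P2) for signed measures.

## Appendix A. A Cramér–Rao Inequality and the Proof of Lemma 2.1

The following inequality is standard; compare Derumigny and Schmidt-Hieber (2023, Lemma 2.3).

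**Lemma A.1.** *Let the noise terms have density $p(t)=\cos^2(\pi t/2)$ on $[-1,1]$. Suppose a statistic $Z$ has variance at most $s^2$ under every 1-Lipschitz target. Then, for all 1-Lipschitz $f$ and $g$,*
$$|\mathbb E_fZ-\mathbb E_gZ|\le\pi s\|f-g\| .$$

*Proof.* Averaging over internal randomness preserves the mean and does not increase the variance. So assume that $Z$ is a function of the labels, whose joint density we denote by $p_f$.

The derivative of $\sqrt p$ has $L^2$ norm $\pi/2$, and squared Hellinger distance is subadditive over products. Hence $\|\sqrt{p_f}-\sqrt{p_g}\|_{L^2}\le\xi:=\frac\pi2\|f-g\|$. With $\Delta=|\mathbb E_fZ-\mathbb E_gZ|$, the Cauchy–Schwarz inequality gives
$$\Delta=\Big|\int(Z-\mathbb E_fZ)(\sqrt{p_f}+\sqrt{p_g})(\sqrt{p_f}-\sqrt{p_g})\Big|\le(2s+\Delta)\xi .$$
So $\Delta\le2s\xi/(1-\xi)$ when $\xi<1$. Apply this to $m$ equal pieces of the segment from $f$ to $g$, add the results, and let $m\to\infty$. ∎

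*Proof of Lemma 2.1.* For a test function $g$ and any $\alpha\in\Delta_n$,
$$\nu(g)\le\sum_i\alpha_ig(x_i)+W(\alpha,\nu)\le\|\alpha\|_2+W(\alpha,\nu).$$
Conversely, Kantorovich–Rubinstein duality and the minimax theorem give
$$\Lambda(\nu)=\sup_{\|u\|_2\le1,\ g\text{ 1-Lipschitz}}\Big[\nu(g)+\min_i\big(u_i-g(x_i)\big)\Big].$$
Adding a constant to $g$ does not change the bracket, so we may take the minimum to be zero. Then $g_+$ is a test function, and $\nu(g_+)\ge\nu(g)$.

Now let an estimator have worst-case error $e$, and let $g$ be a test function. By Lemma A.1, its means under $g$ and $-g$ differ by at most $2\pi e$. Each mean is within $e$ of the truth, so $2\nu(g)\le2e+2\pi e$. ∎

## Appendix B. Proofs of Lemmas 3.3–3.5

*Proof of Lemma 3.3.* Start from $z_0=x$. If $B(z_t,\lambda(z_t))$ contains a data point with $\lambda_i<\lambda(z_t)/2$, call that point $z_{t+1}$. The process stops because $\lambda\ge n^{-1/2}$.

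At the last point $z$, the ball $B(z,\lambda(z))$ contains at least $\lambda(z)^{-2}$ data points, each of mass at least $\lambda(z)^2/4$. Its mass is thus at least $1/4\ge a^{-2}$. It lies within distance $\sum_t\lambda(z_t)\le2\lambda(x)$ of $x$. ∎

*Proof of Lemma 3.4.* We remove points from $G$ in rounds. Let $N'(z,r)$ count the remaining points in $B(z,r)$, and choose a remaining point $z$ that maximizes $N'(z,s)$.

The remaining points in $B(z,2s)$ split into at most $4^D$ sets of diameter at most $s$. Each set has at most $N'(z,s)$ points, so $N'(z,2s)\le2^{2D}N'(z,s)$. Divide $[s,2s]$ into $2D$ equal steps. On some step $[r,r']$ we have $N'(z,r')\le2N'(z,r)$.

Make the remaining points of $B(z,r)$ a cluster, and remove all remaining points of $B(z,r')$. The cluster has diameter at most $4s$ and contains at least half of the removed points. It is more than $s/(2D)$ from every point still remaining. ∎

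*Proof of Lemma 3.5.* Let $\phi_s(z)=(h_s-\rho(z,I_s))_+$. If $\phi_s(z)>0$ and $\phi_t(z')>0$ with $s\ne t$, the separation hypothesis gives
$$\phi_s(z)+\phi_t(z')\le\rho(z,z').$$
So no two of these functions are positive at the same point, and $f_\sigma=\sum_s\sigma_s\phi_s$ is 1-Lipschitz for every $\sigma\in\{\pm1\}^m$.

Use the noise of Lemma A.1, and let $e_\sigma(i)=\mathbb E_{f_\sigma}\hat f(x_i)-f_\sigma(x_i)$. Fix $x_i\in I_s$, and let $\sigma$ and $\sigma'$ differ only in coordinate $s$. The counting hypothesis gives $\|f_\sigma-f_{\sigma'}\|\le h_s/(\pi a\lambda_i)$. The standard deviation of $\hat f(x_i)$ is at most $a\lambda_i$, so its two means differ by at most $h_s$. The two true values differ by $2h_s$. Hence
$$|e_\sigma(i)|+|e_{\sigma'}(i)|\ge h_s .$$
The average of $e_\sigma(i)^2$ over $\sigma$ is therefore at least $h_s^2/4$, and some $\sigma$ has $\|e_\sigma\|_2^2\ge\frac14\sum_s|I_s|h_s^2$.

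Let $v\ge0$ be the positive or the negative part of $e_\sigma$, whichever has the larger norm. Put $\nu=\sum_iv_i\delta_{x_i}/\|v\|_1$. The bias of $\nu(\hat f)$ has absolute value $\|v\|_2^2/\|v\|_1$. Taking $\alpha=v/\|v\|_1$ in (P1) gives $\Lambda(\nu)\le\|v\|_2/\|v\|_1$. Thus $\kappa^2\ge\|v\|_2^2\ge\frac12\|e_\sigma\|_2^2$. ∎

## Appendix C. Proof of Theorem 4.2

**The predictors.** Let $m=\max\{2,\lceil n^{1/(4q)}\rceil\}$. For a decision point $x$ and an integer $c\ge0$, let $\theta_c$ be the distance to its $m^{2c}$-th nearest neighbor. Set $\theta_c=\infty$ if $m^{2c}>n$.

Put $t_0=n^{-1/2}$. For $p=1,\dots,q$, let $c_p$ be the least $c\ge0$ with
$$\theta_{c+1}>4\max\{\theta_c,\ mt_{p-1}\},$$
and put $t_p=\theta_{c_p+1}/4$. Let $\hat f_p(x)$ be the mean of the $m^{2c_p}$ nearest labels. If $t_p=\infty$, stop; later predictors will not be used at $x$.

We have $c_p\le2q$, $\theta_{c_p}<t_p$ and $t_p>mt_{p-1}$. In particular, the $c_p$ strictly increase. The minimality of $c_p$ gives
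$$\theta_{c_p}\le16^q\max\{\theta_0,\ mt_{p-1}\}.\tag{5}$$

**The split.** Let $\alpha$ solve (P1), and let $w(x,j)$ be an optimal coupling of $\nu$ and $\alpha$. Assign the weight $w(x,j)$ to the first $p$ with $\rho(x,x_j)\le t_p(x)$. If there is none, call the pair $(x,j)$ *long* and assign it to $q$.

**Bias.** By (5), the neighbors used for $(x,j)$ lie within $16^qm(\rho(x,x_j)+n^{-1/2})$ of $x$. Since $n^{-1/2}\le\|\alpha\|_2$, the total bias is at most $16^qm\Lambda(\nu)$.

**Noise.** For a long pair, $c_q\ge q-1$ and $\rho(x,x_j)>t_q\ge m^qn^{-1/2}\ge m^{-q}$. Its weight vector has norm $m^{-c_q}\le m\rho(x,x_j)$. Long pairs therefore contribute at most $mW(\alpha,\nu)$ to the norm of the combined weights.

Now fix $c\le2q$, and consider the other pairs that use $m^{2c}$ neighbors. For such a pair $(x,j)$, both $x_j$ and the neighbors lie within $\theta_{c+1}(x)/4$ of $x$. Write $i\sim j$ if some such pair $(x,j)$ uses $x_i$.

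Each $i$ has at most $m^{2c+2}$ indices $j\sim i$. To see this, among the pairs that use $x_i$, take one whose $x$ maximizes $\theta=\theta_{c+1}(x)>0$. If $\theta$ is finite, all these $x_j$ lie within $3\theta/4$ of $x$. If it is infinite, then $n<m^{2c+2}$.

For any unit vector $u$, the inner product of $u$ with the contribution of these pairs is thus at most
$$\sum_j\alpha_j\,m^{-c}\Big(\sum_{i\sim j}u_i^2\Big)^{1/2}\le m\|\alpha\|_2 .$$
Summing over $c$, and adding the long pairs and the bias, bounds the global ratio by $(16^q+2q+1)m$.

**Lower bound.** Now let $m=\lfloor n^{1/(4q)}\rfloor$. By Lemma 2.1 we may assume $m\ge2$. Put $n_0=m^{4q}$ and $\tau_l=m^l/\sqrt{n_0}$.

Arrange $n_0$ data points in nested clusters, where clusters of level $l\in\{0,\dots,q\}$ have $m^{2l}$ points. Two distinct points are at distance $\tau_l$ if their smallest common cluster has level $l$. All other distances, including those involving the $n-n_0$ surplus points, equal $\tau_{q+1}$. This is an ultrametric.

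Define the *level* of a weight vector at $x$ as the least $l$ for which the level-$l$ cluster of $x$ receives weight at least $1/2$, or as $q+1$ if there is none. Each $x$ has only $q$ weight vectors. So some $l\in\{0,\dots,q\}$ is missing at $n_0/(q+1)$ or more points. At these points, call a vector *fine* if its level is below $l$, and *coarse* otherwise.

Choose $\lceil n_0m^{-4l}/(q+1)\rceil$ of these points in distinct level-$l$ clusters, and sample each independently with probability $1/(8q)$. Discard a sampled point if one of its vectors puts weight more than $1/4$ on the level-$l$ clusters of the other sampled points. By Markov's inequality and a union bound, a sampled point is discarded with probability at most $1/2$. Some outcome therefore leaves a set $Q$ with
$$\frac{n_0m^{-4l}}{32q^2}\le|Q|\le n_0m^{-4l}.$$

Let $\nu$ be uniform on $Q$. Averaging over the level-$l$ clusters of its points gives
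$$\Lambda(\nu)\le\tau_l+(|Q|m^{2l})^{-1/2}\le7q\tau_l .$$
Any split of $\nu$ falls into one of two cases.

- At least half of $\nu$ uses coarse vectors. Each of them puts weight at least $1/4$ at distance at least $\tau_{l+1}$ from $Q$. For $f=\rho(\cdot,Q)$, the bias is at least $\tau_{l+1}/8$.
- At least half of $\nu$ uses fine vectors. The combined weights then put at least $1/4$ on $|Q|m^{2l-2}$ data points. With uniform $\pm1$ noise, the standard deviation is at least $\frac14(|Q|m^{2l-2})^{-1/2}\ge\tau_{l+1}/4$.

In both cases the ratio is at least $m/(56q)$. ∎
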